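# BREAKPOINTS IN PARAMETRIZED NETWORKS AND THE MULTIPLICATION TABLE

Claude

*Autonomous unpublished manuscript*

In a flow network, the $k$ arcs of a set $F$ have a common capacity $\lambda$ and all other capacities are fixed. The maximum flow size is then a function of $\lambda$ with at most $k$ breakpoints. We ask how far this bound can be improved when the simple digraph $F$ is prescribed and the rest of the network is arbitrary. If no vertex is both a head and a tail in $F$, then some network has $\Omega\big(k/((\log k)^{\eta}(\log\log k)^{3/2})\big)$ breakpoints, where $\eta=0.086\ldots$ This order is best possible: for a complete bipartite $F$, the maximum number of breakpoints is exactly the number of distinct entries of a multiplication table. If, in addition, no complete bipartite subgraph contains a fifth of the arcs, then $\Omega(k)$ breakpoints occur. For unrestricted $F$, the best lower bound has order $\sqrt k$. These bounds concern the whole function, not a single run of Newton's method.

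Keywords: parametric maximum flow, breakpoint, lower bound, multiplication table problem

Classification: 90C27, 90C31, 05C21, 05D40

## 1. INTRODUCTION

The nozzles of an SMD placement machine work in parallel, so the number of subtours needed for a board is determined by the busiest nozzle. Cechlárová and Fleiner [3] modelled the balancing of the nozzles by a flow of prescribed size whose largest value on a set $F$ of *parametrized arcs* is to be minimized. They solved this problem for an arbitrary $F$ by giving its arcs a common capacity $\lambda$ and applying Newton's method to the maximum flow size $v(\lambda)$.

Their analysis is a count of slopes. Each slope of $v(\lambda)$ is the number of parametrized arcs in some cut. Hence the function has at most $|F|$ breakpoints, and $O(|F|)$ parameter values suffice. This count ignores how the parametrized arcs are arranged, and [3] closes by asking for further arrangements that make the problem easier.

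Several favourable cases are known. Gallo, Grigoriadis and Tarjan [6] treated monotone capacities at the source and the sink. There the minimum cuts are nested, so there are fewer breakpoints than vertices. Extensions were given in [1, 12, 15], and a general framework in [8]. On the negative side, Carstensen [2] constructed networks with exponentially many breakpoints. She was free to choose both the parametrized arcs and their coefficients. We know of no earlier superlinear lower bound, in the number of vertices, that applies to a prescribed $F$ with all coefficients equal to one.

We call $F$ *bipartite* if none of its vertices is both a head and a tail, as is the case in the SMD model. The candidates for slopes are then the sizes of the induced subgraphs of $F$. For a complete bipartite graph, counting these sizes is the multiplication table problem of Erdős, and Ford [4, 5] determined the order of the answer. Narayanan, Sahasrabudhe and Tomon [13] proved that every bipartite graph with $k$ edges has $\Omega(k/(\log k)^{12})$ induced subgraph sizes, and conjectured that $K_{n,n}$ is extremal. Such a count gives no lower bound for flows, because the subgraphs must also appear as minimum cuts of one network.

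We show that all subgraphs induced by an initial segment of the tails and an initial segment of the heads do supply slopes in one network. We then prove that, for suitable orderings, these few subgraphs already have $\Omega(k)$ different sizes, unless a complete bipartite subgraph contains a fifth of the arcs. It follows that knowledge of a bipartite $F$ can improve the bound $k$ by a factor of order at most $(\log k)^{0.086\ldots}(\log\log k)^{3/2}$, and that $K_{n,n}$ achieves this factor. As a by-product, the bound of [13] is raised to its conjectured order.

Section 2 fixes the notation. Section 3 constructs the networks, and Section 4 contains the main combinatorial argument. The resulting bounds are derived in Section 5, and Section 6 lists open problems.

## 2. DEFINITIONS AND NOTATION

Let $N=(V,E,s,t,c)$ be a directed network and let $F\subseteq E$. In $N(\lambda)$, where $\lambda\ge0$, each arc of $F$ has capacity $\lambda$ and every other arc $e$ has a fixed capacity $c(e)\in\mathbb N$. As in [3], no further upper bounds are imposed on the arcs of $F$.

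A set $X\subseteq V$ with $s\in X$ and $t\notin X$ determines the cut formed by the arcs leaving $X$. Let $\xi(X)$ be the number of parametrized arcs in this cut and $c^*(X)$ the capacity of its other arcs. By the max-flow min-cut theorem,

$$v(\lambda)=\min_X\,\big(c^*(X)+\lambda\,\xi(X)\big).$$

This function is concave and piecewise linear. A *breakpoint* is a value $\lambda>0$ at which its slope changes.

For an attainable integer flow size $v$, the optimum $z(N,F,v)$ of the problem in [3] is the least integer $\lambda\ge 0$ with $v(\lambda)\ge v$. Every cut with $\xi(X)>0$ gives

$$z(N,F,v)\ge\left\lceil\frac{v-c^*(X)}{\xi(X)}\right\rceil. \tag{1}$$

We say that $X$ *certifies* $v$ if equality holds. The algorithm of [3] obtains its last parameter value from such a cut.

A *structure* is a digraph without loops, parallel arcs or isolated vertices. Its number of arcs is denoted by $k$. For a structure $F$, let $b(F)$ be the maximum number of breakpoints over all networks whose parametrized arcs form a copy of $F$. Thus $b(F)\le k$.

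The structure $K_{p,q}$ consists of all arcs from $p$ vertices to $q$ other vertices. We put

$$M(p,q)=\big|\{ij:\ 1\le i\le p,\ 1\le j\le q\}\big|.$$

A bipartite structure with tails $a_1,\dots,a_p$ and heads $b_1,\dots,b_q$ is described by a $p\times q$ zero-one matrix with $k$ ones. The *corner sum* $g(i,j)$ is the number of ones in the first $i$ rows and the first $j$ columns, where $0\le i\le p$ and $0\le j\le q$. Let $\sigma(F)$ be the largest number of distinct positive corner sums obtainable by permuting the rows and the columns. Transposing the matrix does not change $\sigma(F)$.

Logarithms are natural, and $\|\theta\|$ is the distance from $\theta$ to the nearest integer.

## 3. MINIMUM CUTS AND CORNER SUMS

The following network encodes two indices by two chains of large arcs, a device familiar from Ishikawa [11]. Rapidly growing weights on a two-index family of sets were used for submodular functions in [7].

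**Theorem 3.1.** Let $F$ be a bipartite structure. There is a network on the vertices of $F$ and two further vertices $s,t$, with capacities of $O(k\log(2k))$ bits, such that

(i) $v(\lambda)$ has at least $\sigma(F)$ breakpoints;

(ii) there are $\sigma(F)$ flow sizes no two of which are certified by the same cut.

Proof. Order the tails and the heads so that $\sigma(F)$ is attained. Put
$$s=b_{q+1},\qquad t=a_{p+1},\qquad R=(p+1)(q+1),\qquad W=2R(k+1).$$
Add the following arcs to $F$:

- the *chain arcs* $(a_{i+1},a_i)$ for $1\le i<p$ and $(b_j,b_{j+1})$ for $1\le j<q$, each of capacity $W^{k+1}$;
- the arcs $(b_{j+1},a_{i+1})$ for $0\le i\le p$ and $0\le j\le q$, of capacity $W^{k-g(i,j)}$.

The cuts without chain arcs are determined by the sets
$$X_{ij}=\{a_1,\dots,a_i\}\cup\{b_{j+1},\dots,b_{q+1}\},$$
and $\xi(X_{ij})=g(i,j)$. The arc $(b_{j'+1},a_{i'+1})$ leaves $X_{ij}$ exactly when $i'\ge i$ and $j'\ge j$. Since $g$ is nondecreasing in both arguments,

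$$W^{k-g(i,j)}\le c^*(X_{ij})\le R\,W^{k-g(i,j)}. \tag{2}$$

(i) Let $\gamma=g(i,j)$ be any corner sum. Put $\omega=RW^{k-\gamma}$ and let $\omega<\lambda\le2\omega$. The capacity of $X_{ij}$ is at most
$$\omega+\gamma\lambda<(\gamma+1)\lambda\le W^{k-\gamma+1}.$$
A cut with $\xi>\gamma$ has capacity at least $(\gamma+1)\lambda$. A cut with $\xi<\gamma$ has capacity at least $W^{k-\gamma+1}$, either by (2) or because it contains a chain arc. So every minimum cut has $\xi=\gamma$. All corner sums, including zero, are therefore slopes of $v(\lambda)$.

(ii) For $\gamma>0$ take $v=v(2\omega-1)+1$, so that $z(N,F,v)=2\omega$. By (1), a cut certifying $v$ has capacity less than $v$ in $N(2\omega-1)$. By integrality it is a minimum cut there, and so it has $\xi=\gamma$. □

**Corollary 3.2.** $b(K_{p,q})=M(p,q)$.

Proof. Here $g(i,j)=ij$, which gives the lower bound. Conversely, in any network $\xi(X)$ is the number of tails in $X$ times the number of heads outside $X$. So there are at most $M(p,q)+1$ slopes. □

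## 4. MATRICES WITH MANY CORNER SUMS

We order the columns at random and move some randomly chosen rows to the end. If all rows are equal, moving rows changes a corner sum only by multiples of one number. Two unequal rows, however, often contribute nearly coprime amounts. We show that this is enough to make coincidences between corner sums rare.

Give each column an independent *time*, uniform in $[0,1]$. Let $B(\beta)$ be the set of columns with time at most $\beta$.

**Lemma 4.1.** There are constants $C_0,d_0$ with the following property. Let $d\ge d_0$, and let $J\ne J'$ be sets of columns with $d/2<|J|\le d$ and $1\le|J'|\le|J|$. Choose $\beta$ uniformly in $[1/4,1/2]$, independently of the times, and put $x=|J\cap B(\beta)|$ and $x'=|J'\cap B(\beta)|$. Then for every column $b$, with probability at least $1/128$, we have $b\in B(\beta)$ and

$$d/16\le x\le d,\qquad 1\le x'\le d,\qquad \gcd(x,x')\le C_0. \tag{3}$$

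Proof. Let $\mathcal A$ be the event that $b\in B(\beta)$, $x'\ge1$ and $x\ne x'$. Choose $b'\in J'$, taking it from $J\cap J'$ if possible. If the symmetric difference of $J$ and $J'$ is $\{b\}$, then $b,b'\in B(\beta)$ implies $\mathcal A$. Otherwise the symmetric difference contains a column $b''\notin\{b,b'\}$. Given the membership of all other columns in $B(\beta)$, at most one of the two choices for $b''$ gives $x=x'$. In both cases $\Pr(\mathcal A)\ge1/64$.

Put $D=|J\setminus J'|\ge|J'\setminus J|$. On $\mathcal A$ we have $\gcd(x,x')\le|x-x'|\le D$. Fix $r\le D$. If $\beta$ were uniform in $[0,1]$, then $x'$ would be uniform in $\{0,\dots,|J'|\}$. So for our $\beta$, the probability that $x'$ is a positive multiple of $r$ is at most $4/r$.

Given $\beta$ and $J'\cap B(\beta)$, the number $x$ is a constant plus a binomial variable with parameters $D$ and $\beta$. A unimodal distribution gives each residue class modulo $r$ probability at most $1/r$ plus twice its largest atom. Hence $r$ divides $x$ with conditional probability at most $1/r+O(D^{-1/2})=O(r^{-1/2})$. Consequently
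$$\Pr\big(\mathcal A\text{ and }\gcd(x,x')>C_0\big)\le\sum_{r>C_0}O(r^{-3/2})\le\frac1{256}$$
for large $C_0$. Finally, Chebyshev's inequality for each fixed $\beta$ gives $\Pr(x<d/16)=O(1/d)$, which is at most $1/256$ for large $d_0$. □

We shall bound point probabilities by integrating a characteristic function, as in Halász [9]. The next lemma supplies the required estimate.

**Lemma 4.2.** Fix $\kappa>0$. Let the integers $x,x'$ satisfy (3), let $1\le H\le d$ be an integer, and put
$$I_H(x,x',u)=\int_0^1\exp\Big(-\kappa\big(H\|\theta x\|^2+H\|\theta x'\|^2+d\|\theta u\|^2\big)\Big)\,\mathrm d\theta.$$
Then $\sum_{u=1}^H I_H(x,x',u)=O\big((Hd)^{-1/4}\big)$, with a constant depending only on $\kappa$.

Proof. For an integer $\rho\ge1$, let $\Theta(u,\rho)$ be the set of $\theta\in\mathbb R/\mathbb Z$ with
$$\|\theta x\|\le\rho/\sqrt H,\qquad\|\theta x'\|\le\rho/\sqrt H,\qquad\|\theta u\|\le\rho/\sqrt d.$$
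We have $I_H(x,x',u)\le\sum_{\rho\ge1} e^{-\kappa(\rho-1)^2}|\Theta(u,\rho)|$. So it suffices to prove

$$\sum_{u=1}^H|\Theta(u,\rho)|=O\big(\rho^3(Hd)^{-1/4}\big). \tag{4}$$

Each $\theta\in\Theta(u,\rho)$ lies within $\rho/(x\sqrt H)$ of a point $h/x$ with $h\in\mathbb Z_x$. By (3) and $u\le H\le d$,
$$\|hx'/x\|\le17\rho/\sqrt H,\qquad\|hu/x\|\le17\rho/\sqrt d.$$
Let $K\subseteq\mathbb Z_x$ be the set defined by the first inequality, and put $T=17\rho\sqrt d$. Then (4) follows if there are $O(\rho^2H^{1/4}d^{3/4})$ triples $(h,u,y)$ with
$$h\in K,\qquad1\le u\le H,\qquad|y|\le T,\qquad hu\equiv y\pmod x.$$

The map $h\mapsto hx'/x \bmod 1$ is at most $C_0$-to-one, and it sends a subgroup of order $r$ into the multiples of $1/r$. Such a subgroup therefore has $O(1+\rho r/\sqrt H)$ elements in $K$. In particular, $|K|=O(\rho d/\sqrt H)$.

If $y=0$, then $h$ lies in the subgroup of order $\gcd(u,x)$. Since $x$ has at most $2\sqrt d$ divisors, $\sum_{u\le H}\gcd(u,x)\le2H\sqrt d$. Thus there are $O(\rho\sqrt{Hd})$ triples with $y=0$.

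For the other triples, fix $h$ and consider the points of the lattice $\{(u,y)\in\mathbb Z^2:hu\equiv y \pmod x\}$ in the box $|u|\le H$, $|y|\le T$. The lattice has determinant $x$. If these points are not collinear, Pick's theorem bounds their number by $24HT/x$. All such $h\in K$ together contribute $O(\rho^2\sqrt{Hd})$ triples.

If the points are collinear, they are the consecutive multiples of one lattice vector. Suppose that $h$ contributes at least $j\ge1$ triples with $y\ne0$. Then this vector can be written as $(u_0,y_0)$ with $1\le u_0\le H/j$ and $1\le|y_0|\le T/j$. The congruence $hu_0\equiv y_0$ has $\gcd(u_0,x)$ solutions $h$ if this gcd divides $y_0$, and none otherwise. So each $u_0$ accounts for at most $2T/j$ values of $h$. The collinear cases therefore contribute at most
$$\sum_{j\ge1}\min\{|K|,\,2HT/j^2\}=O\big(\sqrt{|K|HT}\big)=O\big(\rho H^{1/4}d^{3/4}\big)$$
triples. As $\sqrt{Hd}\le H^{1/4}d^{3/4}$, this proves (4). □

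A set of integers is *$d$-separated* if any two of its elements differ by at least $d$.

**Lemma 4.3.** Let $S_1,S_2$ be independent integer random variables with variances at most $\Delta^2$, where $\Delta\ge d$. Suppose that neither takes any value with probability greater than $Q$. Then $\Pr(S_1+S_2\in Y)=O(Q\Delta/d)$ for every $d$-separated set $Y$.

Proof. Let $\mu$ be the mean of $S_1+S_2$. If the sum equals $y$, then one summand deviates from its mean by at least $|y-\mu|/2$, and its value determines the other. By Chebyshev's inequality, this has probability at most $2Q\min\{1,4\Delta^2/(y-\mu)^2\}$. Summing over $y\in Y$ gives the claim. □

**Theorem 4.4.** There is a constant $c>0$ with the following property. If a bipartite structure $F$ with $k$ arcs contains no $K_{p,q}$ with $pq\ge k/5$, then $\sigma(F)\ge ck$.

Proof. All implied constants are absolute.

*Step 1: choice of rows.* Call a row or column *light* if it has at most $2\sqrt k$ ones. Fewer than $\sqrt k/2$ rows and fewer than $\sqrt k/2$ columns are not light, so at least $3k/4$ ones lie in a light row or a light column. Transposing if necessary, we may assume that the light rows contain at least $3k/8$ ones.

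For $d=1,2,4,\dots$, form the class of light rows whose number of ones lies in $(d/2,d]$. Nonempty classes have $d<4\sqrt k$. Hence the classes with fewer than $\sqrt k/64$ rows contain at most $k/8$ ones in total. Fix the largest $d$ whose class has at least $\sqrt k/64$ rows, and call these rows *long*. Let $A$ be the set of nonzero light rows with at most $d$ ones. It contains at least $k/4$ ones.

The corner sums that use all columns give $\sigma(F)\ge|A|\ge k/(4d)$. We may therefore assume that $d$, and hence $k$, exceeds any given constant. Put $P=\lfloor\sqrt k/1000\rfloor$, so that $d<8000P$.

A *pair* consists of two unequal rows of $A$, at least one of which is long. Take a maximal family of disjoint pairs. If it has fewer than $P$ members, then some long row is unused, and all unused rows of $A$ are equal to it. These rows contain at least $k/4-4P\sqrt k\ge k/5$ ones, contrary to the assumption.

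So we can fix $P$ disjoint pairs, and also $P$ further long rows, called *leading rows*. The remaining rows of $A$ are called *fillers*. They contain at least $k/4-6P\sqrt k\ge k/5$ ones. Divide them into $P$ ordered *blocks*, possibly empty, with at most $k/P+2\sqrt k$ ones each. A pair and a block together contain at most $C_1P$ ones, for a constant $C_1\ge1$.

*Step 2: the random ordering.* Order the columns by their times. Number the pairs by a uniformly random permutation. Toss a fair coin $\varepsilon_a\in\{0,1\}$ for each row $a$ that is leading or belongs to a pair. All these choices are independent. List the rows in the order
$$\text{leading rows},\ \text{pair }1,\ \text{block }1,\ \dots,\ \text{pair }P,\ \text{block }P,\ \text{all other rows},$$
and then move every row with $\varepsilon_a=0$ to the end. For a filler $f$, let $Z(f,\beta)$ be the corner sum formed by the rows up to and including $f$ and the columns in $B(\beta)$.

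From now on, $\beta$ and $\beta'$ range over $[1/4,1/2]$. A pair is *good at $\beta$* if the numbers of ones of its rows in $B(\beta)$ satisfy (3), a row with the larger total number of ones being taken first. Call $\beta$ *good* if at least $P/256$ pairs are good at it. By Lemma 4.1 and averaging over the pairs, for a random $\beta$ and every column $b$,

$$\Pr\big(\beta\text{ is good and }b\in B(\beta)\big)\ge1/256. \tag{5}$$

Let $\tau(\beta)$ be the number of ones of the fillers in $B(\beta)$. Consider the running total of these ones as we pass through the fillers. It increases in steps of at most $d$. For good $\beta$, we can therefore greedily select a set $C(\beta)$ of at least $\tau(\beta)/(2d)$ fillers whose running totals differ pairwise by at least $d$. For other $\beta$, put $C(\beta)=\emptyset$. The set $C(\beta)$ depends only on $B(\beta)$ and has $O(k/d)$ elements.

The values $Z(f,\beta)$ with $f\in C(\beta)$ also differ pairwise by at least $d$. Let $Y(\beta)$ be the set of these values. Summing (5) over the ones of the fillers gives

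$$\mathbb E\int|Y(\beta)|\,\mathrm d\beta=\Omega(k/d). \tag{6}$$

We shall prove that

$$\mathbb E\iint|Y(\beta)\cap Y(\beta')|\,\mathrm d\beta\,\mathrm d\beta'=O(k/d^2). \tag{7}$$

This suffices. Indeed, let $\nu(y)$ be the measure of $\{\beta:y\in Y(\beta)\}$. The integrals in (6) and (7) are $\sum_y\nu(y)$ and $\sum_y\nu(y)^2$, and at most $\sigma(F)+1$ terms are nonzero. The Cauchy–Schwarz and Jensen inequalities give $(k/d)^2=O\big(\sigma(F)\,k/d^2\big)$, as required.

*Step 3: the distance between two sets of columns.* By symmetry, consider only $\beta<\beta'$. Let $x_a$ and $u_a$ be the numbers of ones of row $a$ in $B(\beta)$ and in $B(\beta')\setminus B(\beta)$. A leading row $a$ is *active* if $u_a\ge1$ and at least $d/8$ of its ones lie outside $B(\beta)$.

The first condition fails with probability at most $(1-\beta'+\beta)^{d/2}$, and the second with probability $O(1/d)$. By Markov's inequality, for each $\beta$, the set of $\beta'$ with fewer than $P/2$ active rows has expected measure $O(1/d)$. These $\beta'$ contribute $O(k/d^2)$ to (7), and we disregard them.

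Fix $\beta$, condition on the set $B(\beta)$, and fix $f\in C(\beta)$, lying in block $i$. Say that there is a *collision at $\beta'$* if $Z(f,\beta)\in Y(\beta')$. To prove (7), it is enough to show that the remaining $\beta'$ with a collision have expected measure $O(1/d)$.

For $u\ge1$, put
$$\pi(u,\beta')=\frac4P\,\big|\{a\text{ active}:u_a=u\}\big|.$$
The times of the columns outside $B(\beta)$ are independent and uniform in $(\beta,1]$. For a row with at least $d/8$ ones in these columns, the interval of $\beta'$ on which $u_a=u$ has expected length at most $8/d$. Hence

$$\mathbb E\int\pi(u,\beta')\,\mathrm d\beta'\le32/d. \tag{8}$$

The *scale* of $\beta'$ is the least $H\in\{1,2,4,\dots,d\}$ such that at least $P/4$ active rows have $u_a\le H$. At this scale $\sum_{u\le H}\pi(u,\beta')\ge1$, and more than $P/4$ active rows have $u_a>H/2$. So, except with probability $e^{-\Omega(P)}=O(1/d)$ over the coins,

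$$\sum_{a\text{ leading}}\varepsilon_au_a\ge PH/32. \tag{9}$$

For each possible scale $H$, put $L=\lfloor H/(64C_1)\rfloor$ and $\ell=\lfloor L/1024\rfloor$. Call $H$ *poor* if $\ell=0$, or if $i>L$ and fewer than $2\ell$ of the pairs numbered $i-L+1,\dots,i$ are good at $\beta$. Since $\beta$ is good, Hoeffding's inequality for sampling without replacement [10] gives

$$\Pr(H\text{ is poor})=O\big(e^{-\Omega(H)}\big). \tag{10}$$

Suppose that the scale $H$ of $\beta'$ is not poor, that (9) holds, and that $Z(f,\beta)=Z(f',\beta')$ for a filler $f'$ in block $i'$. Then
$$Z(f,\beta)-Z(f',\beta)=Z(f',\beta')-Z(f',\beta)\ge PH/32.$$
Thus $(i-i'+1)C_1P\ge PH/32$, and so $i'\le i-L$. In particular, this cannot happen if $i\le L$.

*Step 4: the probability of a collision.* For each $H$ that is not poor and satisfies $i>L$, fix $2\ell$ good pairs among those numbered $i-L+1,\dots,i$. This choice depends only on $B(\beta)$, $f$, $H$ and the permutation. Put $r=\lfloor d/64000\rfloor$, so that $2r\le P/4$. There is an absolute constant $\kappa>0$ with $\ell\ge\kappa H$ and $r\ge\kappa d$. Let $w_H(u)$ be the mean of $I_H(x_a,x_{a'},u)$ over the chosen pairs $(a,a')$. By Lemma 4.2,

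$$\sum_{u=1}^Hw_H(u)=O\big((Hd)^{-1/4}\big). \tag{11}$$

Now fix the column times, the permutation, and a value $\beta'$ of scale $H$. Among the active rows with $u_a\le H$, choose the $2r$ rows with the smallest $w_H(u_a)$. The mean of $w_H(u_a)$ over them is at most
$$Q=\sum_{u=1}^H\pi(u,\beta')\,w_H(u).$$
Fix all coins except those of the chosen pairs and the chosen leading rows, and put
$$S=\sum_{a\text{ in a chosen pair}}\varepsilon_ax_a-\sum_{a\text{ chosen leading}}\varepsilon_au_a.$$
For every $f'\in C(\beta')$ in the first $i-L$ blocks, the chosen pairs lie between $f'$ and $f$ in the list. Therefore
$$Z(f,\beta)-Z(f',\beta')=S-y(f'),$$
where $y(f')$ does not depend on the remaining coins. The numbers $y(f')$ have the same mutual differences as the numbers $Z(f',\beta')$, so they form a $d$-separated set.

Write $S=S_1+S_2$, where each part uses $\ell$ pairs and $r$ leading rows. Each part has variance at most $(2\ell d^2+rH^2)/4\le Hd^2$. The characteristic function of $\varepsilon_a x$ has modulus $|\cos(\pi\theta x)|\le\exp(-\|\theta x\|^2)$. By Fourier inversion, every point probability of $S_1$ is at most
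$$\int_0^1\exp\Big(-\sum_{(a,a')}\big(\|\theta x_a\|^2+\|\theta x_{a'}\|^2\big)-\sum_{a''}\|\theta u_{a''}\|^2\Big)\,\mathrm d\theta,$$
where the sums run over its pairs and its leading rows. By convexity of the exponential, this is at most the mean of $I_H(x_a,x_{a'},u_{a''})$ over its $\ell r$ combinations of a pair and a leading row. That mean is at most $4Q$. The same holds for $S_2$. By Lemma 4.3 with $\Delta=d\sqrt H$, the probability that $S$ equals some $y(f')$ is $O(\sqrt H\,Q)$.

*Step 5: summation.* Put $\psi_H(u)=1$ if $H$ is poor, $\psi_H(u)=\sqrt H\,w_H(u)$ if Step 4 applies to $H$, and $\psi_H(u)=0$ otherwise. By Steps 3 and 4, the probability over the coins of a collision at $\beta'$ is
$$O\Big(\frac1d+\sum_H\sum_{u=1}^H\pi(u,\beta')\,\psi_H(u)\Big),$$
where $H$ runs over $1,2,4,\dots,d$. Given $B(\beta)$, the function $\psi_H$ depends only on the permutation, and $\pi(u,\beta')$ only on the column times. They are therefore independent. By (8), (10) and (11), the expected measure of the set of collisions is
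$$O\Big(\frac1d+\frac1d\sum_H\big(He^{-\Omega(H)}+(H/d)^{1/4}\big)\Big)=O(1/d).$$
This proves (7), and with it the theorem. □

## 5. THE NUMBER OF BREAKPOINTS

Put
$$\eta=1-\frac{1+\log\log2}{\log2}=0.086\ldots,\qquad\Lambda(y)=(\log y)^{\eta}(\log\log y)^{3/2}\quad(y\ge3).$$
The case left out by Theorem 4.4 is handled by the following result of Ford.

**Theorem 5.1.** ([4, 5]) Uniformly for $3\le y\le\sqrt x$, the number of positive integers up to $x$ with a divisor in $(y,2y]$ is $\Theta(x/\Lambda(y))$. Moreover, $M(n,n)=\Theta(n^2/\Lambda(n))$.

**Theorem 5.2.** Let $F$ be a bipartite structure with $k\ge3$ arcs. Then, with absolute implied constants,

(i) $b(F)=\Omega(k/\Lambda(k))$;

(ii) $b(F)=\Theta(k)$ if $F$ contains no $K_{p,q}$ with $pq\ge k/5$;

(iii) $b(F)=\Theta(k/\Lambda(k))$ if $F=K_{n,n}$.

Proof. Part (ii) follows from Theorems 3.1 and 4.4. Part (iii) follows from Corollary 3.2 and Theorem 5.1.

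For (i), it remains to consider a matrix with an all-ones $p\times q$ submatrix, where $pq\ge k/5$ and, by symmetry, $p\le q$. Placing this submatrix first shows that $\sigma(F)\ge M(p,q)$. If $p<6$, then $M(p,q)\ge q\ge k/25$. If $p\ge6$, every positive integer up to $pq/2$ with a divisor in $(p/2,p]$ is counted by $M(p,q)$. Theorem 5.1 then gives $M(p,q)=\Omega(pq/\Lambda(p/2))=\Omega(k/\Lambda(k))$, and Theorem 3.1 applies. □

All these lower bounds were proved for $\sigma(F)$. So Theorem 3.1(ii) also limits the method of [3] when the optimum is wanted for every flow size.

**Corollary 5.3.** For every bipartite structure with $k\ge3$ arcs, there is a network in which any list of cuts that yields $z(N,F,v)$ through (1) for all attainable $v$ has $\Omega(k/\Lambda(k))$ members. Under the assumption of Theorem 5.2(ii), it has $\Omega(k)$ members.

The restriction to bipartite structures is necessary, and the answer without it is much smaller.

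**Theorem 5.4.** Every structure with $k$ arcs has $b(F)\ge\sqrt k/72$. The complete digraph on $n$ vertices has $k=n(n-1)$ and $b(F)\le\lfloor n/2\rfloor$.

Proof. In the complete digraph, every slope is $j(n-j)$ for some $0\le j\le\lfloor n/2\rfloor$. This gives the second claim.

For the first claim, call a vertex *small* if its total degree is at most $8\sqrt k$. There are fewer than $\sqrt k/4$ other vertices, and they span at most $k/16$ arcs. Reversing all arcs does not change $b(F)$, so we may assume that at least $15k/32$ arcs have a small tail. Each such arc leaves a uniformly random set of small vertices with probability at least $1/4$. Hence some set of small vertices is left by at least $k/9$ arcs.

List the vertices as $w_1,\dots,w_n$, starting with this set. Add $w_0=s$ and $w_{n+1}=t$, and put $X_i=\{w_0,\dots,w_i\}$. The sequence $\xi(X_i)$ starts at zero and reaches at least $k/9$ in steps of at most $8\sqrt k$. So it takes at least $\sqrt k/72$ positive values.

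Put $W=2(k+1)$. Add arcs $(w_i,w_{i+1})$ of capacity $W^{k-\xi(X_i)}$ for $0\le i\le n$, and chain arcs $(w_{i+1},w_i)$ of capacity $W^{k+1}$ for $1\le i<n$. The argument of Theorem 3.1(i), with $R=1$, shows that every $\xi(X_i)$ is a slope. An added arc that is parallel to an arc of $F$ can be subdivided without changing $v(\lambda)$. □

We finish with a small example of the effect behind Theorem 4.4. For $K_{3,3}$, the possible positive slopes are $1,2,3,4,6,9$, so $b(K_{3,3})=6$. Let $F$ arise by deleting the arc $(a_2,b_3)$. Its matrix and its corner sums are

$$\begin{pmatrix}1&1&1\\1&1&0\\1&1&1\end{pmatrix},\qquad\begin{pmatrix}1&2&3\\2&4&5\\3&6&8\end{pmatrix}.$$

Seven values occur, and no cut contains exactly seven arcs of $F$. Thus $b(F)=7$: deleting a parametrized arc has increased the maximum number of breakpoints.

## 6. CONCLUSION

We determined how much the bound $|F|$ on the number of breakpoints can be improved by prescribing the structure of $F$. For bipartite structures, the largest possible gain has order $\Lambda(|F|)$, and an unbounded gain requires a complete bipartite subgraph with a fifth of the arcs. For arbitrary structures, the largest possible gain has order $\sqrt{|F|}$.

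The following questions remain open.

- For a single flow size, Newton's method may skip most breakpoints, so our results give no lower bound on the length of one run. General upper bounds are given in [3, 14]. What is the worst-case length for a prescribed structure?
- Our networks use capacities of $O(k\log k)$ bits. Do the bounds of Theorem 5.2 hold with capacities polynomial in $k$?
- For a structure that is not bipartite, $b(F)$ lies between $\sqrt k/72$ and $k$. Which properties of $F$ determine its order?
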